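# Model-Free Voltage Control via One-Bit Alarms: Exact Safety and Sharp Relaxation Time under Static Nonconvex Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremum seeking voltage controllers estimate sensitivities from streams of measured voltages, and they meet the voltage limits only approximately. We give a controller that estimates nothing. Each device ramps its output up and down at random, biased by its private cost. A bus that reaches a voltage limit broadcasts an alarm, and all devices reverse their ramps. We assume a static voltage map, exact measurements, instantaneous alarms, and a connected feasible set with Lipschitz boundary. Convexity is not assumed, so the nonlinear AC power flow is allowed. From a feasible start with a square-integrable density, all limits hold at all times, and the state converges exponentially to a Gibbs law concentrated near the global optimum. Our main theorem determines the speed. Once the random switching rate exceeds an explicit threshold, the relaxation time equals, up to an absolute constant, that of the model-based projected Langevin dynamics with the corresponding gain. The constant is independent of the network, the costs and the number of devices. For convex problems this yields polynomial convergence time.

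## I. Introduction

Optimal voltage control adjusts the injections of distributed devices so that bus voltages stay within limits at the least cost. Accurate feeder models are often missing, which has motivated controllers that work from measurements alone.

Chen, Poveda and Li [1] combined projected primal-dual dynamics with extremum seeking (ES), and developed the method further in [2]. In [1], the monitored buses broadcast their voltages and multipliers, and each injection carries its own probing frequency. Capacity limits always hold, while voltage limits hold asymptotically and approximately. The analysis assumes an affine voltage map and three successively small parameters. The AC model is tested in simulation only.

Later ES schemes keep unknown constraints satisfied up to a tolerance that vanishes with the tuning parameters [3], [4]. Barrier methods keep their queries feasible, but they need smoothness bounds and real-valued measurements, and they reach only stationary points of nonconvex problems [5]. Annealing solves convex problems from membership queries, but it is centralized and queries infeasible points [6]. This leaves a basic question. Can a decentralized controller without a model respect the true nonconvex limits at all times, reach the global optimum, and keep pace with model-based gradient dynamics?

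**Contributions.** We answer this question for static grids with exact measurements, instantaneous alarms and a connected Lipschitz feasible set. The initial state is random, with a square-integrable density.

1. (*Model-Free and Decentralized*). The only message is an alarm pulse, which identifies neither the bus nor the limit. Devices send nothing and need no assigned frequencies.
2. (*Exact Safety*). From a feasible start, all limits hold at all times, almost surely and for every choice of parameters (Theorem 1).
3. (*Sharp Rate*). Above an explicit switching rate, the relaxation time is within an absolute constant of that of the projected Langevin dynamics with the corresponding gain (Theorem 2). This is the main result.
4. (*Global Optimality*). Under slow cooling, the expected cost converges to the global minimum (Corollary 1). For convex problems with known size bounds, the time to accuracy $\epsilon$ is polynomial. It is polylogarithmic in $1/\epsilon$ if the cost is strongly convex (Theorem 3).
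5. (*Recovery*). A second mode restores feasibility after a step disturbance (Theorem 4).

The ingredients of the controller come from Monte Carlo methods. The local switching rule is that of the zig-zag process [7]. Reversal upon rejection appears in [8], and separate clocks for separate energy terms appear in [9]. Invariant boundary rules are described in [10], and velocity-jump processes were used for measurement-based optimization in [11].

The closest analyses use space-time Poincaré inequalities [12], [13], and we follow that framework. Sharp rates in domains are known for specular reflection, under convexity or curvature assumptions [14], [15], [16]. They can be faster than diffusive, but specular reflection needs the boundary normal, which here is the unknown sensitivity. For velocity reversal on smooth domains, [17] proves exponential relaxation with constants that depend on the domain and the potential. Our new step is a dimension-free inequality of Nečas type (Lemma 3). It needs no curvature bound on the boundary or the potential.

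Section II states the problem and the benchmark. Section III presents the algorithm, Section IV analyzes it, and Section V concludes. The proofs are in the Appendix.

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm, $a_+:=\max\{a,0\}$, and $\mathbb B(x,r)$ is an open ball. $C$ denotes an absolute constant, which may change between occurrences.

## II. Problem Formulation and Preliminaries

### A. Optimal Voltage Control Problem

Let $\mathcal C$ be the set of devices and $\mathcal M$ the set of monitored buses. Device $i$ has injection $x_i\in\mathcal X_i$. Write $x=(x_i)_{i\in\mathcal C}\in\mathcal X:=\prod_i\mathcal X_i\subset\mathbb R^N$, and call the $N$ scalar coordinates *channels*. As in [1], the problem is

$$\min_{x\in\mathcal X}\ c(x):=\sum_{i\in\mathcal C}c_i(x_i)\quad\text{s.t.}\quad \underline v_j\le v_j(x)\le\bar v_j,\quad j\in\mathcal M. \tag{1}$$

Its optimal value is denoted by $c^*$.

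**Assumption 1.** Each $\mathcal X_i$ is compact and convex with nonempty interior, and each $c_i$ is $C^1$. Both are known to device $i$. Each $v_j$ is Lipschitz on $\mathcal X$, time-invariant and unknown. Bus $j$ measures $v_j(x(t))$ exactly, and its alarms reach all devices without delay.

**Assumption 2.** The set
$$\mathcal F:=\{x\in\operatorname{int}\mathcal X:\ \underline v_j<v_j(x)<\bar v_j\ \text{ for all } j\}$$
is a nonempty connected Lipschitz domain. Its closure is the feasible set of (1).

**Remark 1.** A Lipschitz domain is locally the strict epigraph of a Lipschitz function. By the implicit function theorem, Assumption 2 holds if the feasible set is nonempty, connected, and described by $C^1$ constraints that satisfy the Mangasarian–Fromovitz qualification. Subject to these assumptions, $v$ may come from any meshed, lossy or unbalanced AC network.

### B. Preliminaries on Projected Langevin Dynamics

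Let $K\subset\mathbb R^N$ be a bounded connected Lipschitz domain with outward normal $\nu$, and let $U$ be Lipschitz. The Gibbs density is $\pi\propto e^{-U}\mathbf 1_K$. Its *Poincaré constant* $C_P<\infty$ is the least number such that
$$\operatorname{Var}_\pi\phi\le C_P\int|\nabla\phi|^2d\pi\qquad\text{for all }\phi\in H^1(K).$$

With a model, one could run projected gradient descent with noise,

$$dx=-\gamma^{-1}\nabla U(x)\,dt+\sqrt{2/\gamma}\,dB_t-\nu(x)\,dl_t, \tag{2}$$

where $B_t$ is Brownian motion and $l_t$ increases only on $\partial K$. This is the standard gradient method for global optimization. It is reversible with respect to $\pi$, and its relaxation time, the inverse spectral gap, is exactly $\gamma C_P$. We use it as the benchmark.

The shape of $K$ also enters through two numbers.

**Definition 1.** A pair $\kappa\ge1$, $\ell>0$ is *admissible* for $K$ if there is a $C^1$ vector field $Y$ on $\mathbb R^N$, with flow $\varphi_\tau$, such that $|Y|\le\kappa$ on $K$, $N\|DY\|_{\rm op}\le\ell$ everywhere, and
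$$\mathbb B(\varphi_\tau(x),\tau)\subset K\qquad\text{for all }x\in K,\ 0<\tau\le1/\ell .$$

**Lemma 1.** Every bounded Lipschitz domain has an admissible pair. If $K$ is convex, has diameter at most $R$ and contains a ball of radius $r$, then $(\kappa,\ell)=(2R/r,\,2N/r)$ is admissible.

The proof is in Appendix A.

## III. Algorithm Design

The controller should keep all limits, minimize the total cost, and use neither a model nor messages from the devices. We first describe the motion and then its implementation.

### A. Ramp Reversal Dynamics

Each channel moves at its ramp rate, normalized to one:
$$\dot x=u,\qquad u\in\mathcal U:=\{-1,1\}^N .$$
For $1\le n\le N$, let $F_n$ change the sign of $u_n$. Channel $n$ applies $F_n$ at the rate

$$\lambda_n(x,u):=\gamma+\beta\,\big(u_n\partial_nc(x)\big)_+ . \tag{3}$$

Here $\gamma>0$ is the switching rate and $\beta\ge0$ sets the precision. Since $c$ is separable, the owner of the channel can evaluate (3).

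On an alarm, all devices reverse, so that $u$ becomes $F_0u:=-u$. The state then starts to retrace its path, which leads back into the feasible set whatever the sensitivities are.

**Remark 2.** No other response in $\mathcal U$ is safe for every unknown constraint. If $u'\ne-u$, then $u$ and $u'$ both leave a half-space with outward normal $u+u'$.

### B. Model-Free Voltage Control Algorithm

The algorithm has a *safe mode* for feasible states and a *recovery mode* with a parameter $b>0$.

---
**Algorithm 1** (Voltage control by ramp reversal)

**Each monitored bus** $j$:
- In safe mode, it raises an alarm when its voltage reaches $\underline v_j$ or $\bar v_j$.
- In recovery mode, it adds up the increases of $\psi_j:=b\operatorname{dist}(v_j,[\underline v_j,\bar v_j])$. When the total reaches an independent $\mathrm{Exp}(1)$ threshold, it raises an alarm, resets the total and redraws the threshold.

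**Each device** $i$:
- It ramps its injection and switches each of its channels at the rate (3).
- It reverses all its channels when it hears an alarm or reaches $\partial\mathcal X_i$. Simultaneous triggers cause one reversal.
---

We analyze both modes together. In safe mode, set $K:=\mathcal F$ and $\psi_j:=0$. In recovery mode, set $K:=\operatorname{int}\mathcal X$. In both modes, alarms inside $K$ occur at the rate $\lambda_0:=\sum_j(u\cdot\nabla\psi_j)_+$.

Fix an admissible pair $(\kappa,\ell)$, a bound $R\ge\operatorname{diam}K$, and a number $G$ with $\beta|\nabla c|+\sum_j|\nabla\psi_j|\le G$ almost everywhere on $K$. Define

$$U:=\beta c+\sum_j\psi_j,\qquad \Lambda:=\ell+\kappa G. \tag{4}$$

Let $\hat\pi$ be the product of $\pi$ and the uniform law on $\mathcal U$.

**Theorem 1.** (Safety and Steady State.) Let Assumptions 1 and 2 hold, and let $(x(0),u(0))$ have a density on $K\times\mathcal U$. Almost surely, Algorithm 1 has finitely many events in each bounded time interval, and $x(t)\in\bar K$ for all $t\ge0$. The law $\hat\pi$ is invariant. In safe mode, the stationary mean alarm rate is at most $\Lambda/2$, and for $\beta>0$,

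$$\mathbb E_\pi c-c^*\le\frac{2+N\log(R\Lambda)}{\beta}. \tag{5}$$

The proof is in Appendix B. Since $\Lambda$ grows linearly in $\beta$, the bound (5) tends to zero as $\beta\to\infty$.

## IV. Performance Analysis

### A. Relaxation Time

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\hat\pi)$. The density $f_t$ of $(x(t),u(t))$ relative to $\hat\pi$ evolves by a contraction semigroup, $f_t=P_tf_0$. Define
$$t_{\rm rel}:=\inf\{t:\ \|P_tf\|\le e^{-1}\|f\|\ \text{ for all }f\text{ with mean zero}\}.$$
Then $\|f_t-1\|\le e^{-\lfloor t/t_{\rm rel}\rfloor}\|f_0-1\|$.

**Theorem 2.** (Sharp Relaxation Time.) Under Assumptions 1 and 2, in either mode and for every $\gamma>0$,

$$\gamma C_P\ \le\ t_{\rm rel}\ \le\ C\,\frac{\max\{\gamma,\Lambda\}^2C_P+\kappa^2}{\gamma}. \tag{6}$$

If $\gamma\ge\kappa\Lambda$, then

$$\gamma C_P\le t_{\rm rel}\le C\,\gamma C_P . \tag{7}$$

The proof is in Appendices C and D.

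**Remark 3.** Theorem 2 can be read as follows.

- By (7), Algorithm 1 and the benchmark (2) have the same relaxation time up to an absolute factor. They also have the same steady state. Every bound on $C_P$ therefore transfers to the model-free controller.
- Safety and exponential convergence hold for every $\gamma$. Bounds on $\kappa$ and $\ell$ are needed only to tune the speed.
- The threshold in (7) limits the gradient gain $\beta/\gamma$ of the benchmark, but this gain does not vanish at high precision. In safe mode with $|\nabla c|\le L$, $G=\beta L$ and $\gamma=\kappa\Lambda$, it tends to $1/(\kappa^2L)$ as $\beta\to\infty$.
- With spurious local minima, $C_P$ can be exponentially large in $\beta$. Both dynamics are then slow.

**Corollary 1.** (Global Optimality.) Let Assumptions 1 and 2 hold, and consider safe mode with $\beta>0$ and $\|f_0\|<\infty$. Let $c_{\rm osc}>0$ bound $c-c^*$ on $\mathcal F$. Then

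$$\mathbb E\,c(x(t))-c^*\le\frac{2+N\log(R\Lambda)}{\beta}+c_{\rm osc}\,e^{-\lfloor t/t_{\rm rel}\rfloor}\|f_0-1\|. \tag{8}$$

If $\beta$ is raised indefinitely in steps of $1/c_{\rm osc}$, and each value is held for at least $\max\{1,t_{\rm rel}\}$ at that value, then $\mathbb E\,c(x(t))\to c^*$.

### B. Convergence Time for Convex Problems

The next result covers the affine voltage model of [1]. Its schedule uses a common clock and the bounds listed in the statement.

**Theorem 3.** (Polynomial Time.) Let Assumptions 1 and 2 hold. Suppose that:

- $\mathcal F$ is convex, has diameter at most $R$, and contains a ball of radius $r$;
- $c$ is $L$-Lipschitz and $m$-strongly convex on $\mathcal F$, where $0\le m\le2L/R$;
- the initial density is at most $M$ times the uniform density on $\mathcal F\times\mathcal U$.

For $0<\epsilon\le LR$, put $\bar m:=\max\{m,\epsilon/(NR^2)\}$ and $H:=1+\log(LR/\epsilon)$. With the piecewise constant schedule for $(\beta,\gamma)$ given in Appendix E, safe mode keeps all limits and achieves $\mathbb E\,c(x(t))-c^*\le\epsilon$ for all

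$$t\ \ge\ C\,\frac{LR}{\bar m\,r}\,H\,(N+H+\log M).$$

**Remark 4.** Theorem 3 allows linear costs, for which primal-dual dynamics can cycle. Take $c(x)=v(x)=x$ on $[-2,2]$ with voltage limits $[0,1]$. With unit gains and the upper multiplier at zero, the dynamics of [1] near the saddle point are $\dot x=\lambda^--1$ and $\dot\lambda^-=-x$. The orbits are circles, so [1, Theorem 1] needs more than convexity of the cost.

### C. Robustness to Step Disturbances and Delay

After a step change in load, the voltage map is again static, but the state may be infeasible. The devices then run recovery mode with $\beta=0$. At common check times $t_c,2t_c,\dots$, any bus that is not strictly within its limits sends one bit. Safe mode starts at the first silent check, whose index we call $k^*$.

**Theorem 4.** (Recovery.) Let Assumptions 1 and 2 hold for the new voltage map. For all large $b$, we have $\pi(\mathcal F)\ge3/4$. For such $b$, if $t_c\ge2t_{\rm rel}$ and $\|f_0\|<\infty$, then
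$$\mathbb P(k^*>k)\le(2/3)^k\|f_0\|,$$
and safe mode starts from a square-integrable density.

Suppose also that $v$ is affine and that some point of $\mathcal X$ meets all voltage limits with margin $\sigma>0$. Then $b=4N/\sigma$ suffices. If $\mathcal X$ contains a ball of radius $r$, the choice $\gamma=2(N+GR)/r$ gives $t_{\rm rel}\le C(N+GR)R^2/r$.

Corollary 1 and Theorems 3 and 4 are proved in Appendix E.

**Remark 5.** A known common alarm delay $\tau_d$ can be compensated in safe mode. On receiving an alarm, each device plays its last $\tau_d$ time units backwards. It then resumes with the opposite of the velocity it had just before the alarm was raised. Further alarms raised during this excursion of length $2\tau_d$ are ignored. Deleting the excursions leaves the original process, because the random clocks are memoryless. The state stays in $\mathcal X$ and within $\tau_d$ of $\bar{\mathcal F}$ in the maximum norm.

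## V. Conclusion

On a static grid with a connected Lipschitz feasible set, exact and instantaneous alarms suffice to keep all limits and approach the global optimum. Above an explicit switching rate, the lack of a model costs only an absolute factor in relaxation time relative to the corresponding Langevin dynamics.

The constants have not been optimized, and no simulations are reported. The switching rate needed for the sharp bound grows linearly in $\beta$. Measurement noise, lost alarms and continuously varying loads are not covered.

## Appendix

### A. Proof of Lemma 1

Let $d$ be the distance to the complement of $K$. A Lipschitz epigraph is invariant under addition of an open cone. So near each boundary point there is a vector $y$ such that $d(x+sy)\ge d(x)+s$ for $x\in K$ and small $s\ge0$.

Glue finitely many such vectors with a smooth, compactly supported partition of unity. Applying the inequality successively, the resulting field satisfies $d(x+sY(x))\ge d(x)+s$ for small $s$ whenever $0<d(x)\le d_0$, for some $d_0>0$. Hence $d(\varphi_\tau x)\ge\min\{\tau,d_0\}$, and all large $\kappa,\ell$ are admissible.

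If $K$ is convex and contains $\mathbb B(x_0,r)$, take $Y(x)=2(x_0-x)/r$. Then $\varphi_\tau x=(1-s)x+sx_0$, where $s=1-e^{-2\tau/r}\ge\tau/r$ for $\tau\le r/2$. By convexity, $\mathbb B(\varphi_\tau x,sr)\subset K$. ∎

### B. Proof of Theorem 1

Integrals over $\mathcal U$ use the uniform law.

**Step 1)** *Construct the motion without random events.*

At $x\in\partial K$, the algorithm replaces $u$ by $J(x)u$, where $J(x)$ is a diagonal sign matrix. Wherever the normal exists, $J\nu=-\nu$. Indeed, an alarm gives $J=-I$. Without an alarm, $K$ coincides with $\operatorname{int}\mathcal X$ near $x$, so $\nu$ is supported on the devices that reverse. Thus $J$ exchanges outgoing and incoming velocities and preserves the finite flux measure $|u\cdot\nu|\,dS$.

By the area formula, almost every line of direction $u$ meets $\partial K$ finitely often and transversally. The same formula shows that free flight carries incoming flux to outgoing flux. It also identifies Lebesgue measure on $K\times\mathcal U$ with incoming flux times elapsed flight time.

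The map from one collision to the next is therefore invertible and preserves a finite measure. By Poincaré recurrence, the positive flight times have an infinite sum along almost every orbit, in both time directions. We obtain a flow $\Theta_t$, defined almost everywhere for all $t$, that stays in $\bar K$ and preserves Lebesgue measure.

**Step 2)** *Add the random events.*

The rates $\lambda_0,\dots,\lambda_N$ are bounded, so these events can be generated by thinning a Poisson process. Each $F_n$ preserves null sets. The law thus remains absolutely continuous, and the first assertion follows.

The maps $p\mapsto p\circ\Theta_{-t}$ form a strongly continuous unitary group on unweighted $L^2$. Let $\mathcal T$ be its skew-adjoint generator. Call a Lipschitz function $\phi(x,u)$ a *test function* if it is independent of $u$ or compactly supported in $K$. It is then Lipschitz along $\Theta_t$. Hence $\mathcal T\phi=-u\cdot\nabla\phi$, and multiplication by $\phi$ obeys the product rule on the domain of $\mathcal T$.

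The Lebesgue density of the state evolves by the bounded perturbation
$$\dot p=\mathcal Tp+\sum_{n=0}^N\big[(\lambda_np)\circ F_n-\lambda_np\big].$$
The rates satisfy

$$\sum_{n=0}^N(\lambda_n-\lambda_n\circ F_n)=u\cdot\nabla U. \tag{9}$$

Substituting $p=\pi f$ therefore gives

$$\dot f=\mathcal Tf+\sum_{n=0}^N(\lambda_n\circ F_n)(f\circ F_n-f). \tag{10}$$

This equation defines $P_t$. Since $f=1$ solves it, $\hat\pi$ is invariant.

**Step 3)** *Bound the alarm rate.*

Start from $\hat\pi$ and count boundary hits in $(0,t]$. By Step 1, the mean number before the first random event is at most
$$t\int_{\partial K}\mathbb E_u(u\cdot\nu)_+\,\pi\,dS+O(t^2).$$
Later hits contribute $O(t^2)$, because random events have a bounded intensity with respect to $dt\,dx$. By stationarity, the mean count is linear in $t$. Since $\mathbb E_u(u\cdot\nu)_+\le1/2$, the hit rate is at most $\frac12\int_{\partial K}\pi\,dS$.

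Definition 1 implies $-Y\cdot\nu\ge1$ almost everywhere on $\partial K$. The divergence theorem then gives
$$\int_{\partial K}\pi\,dS\le-\int_K(\operatorname{div}Y-Y\cdot\nabla U)\,d\pi\le\Lambda .$$

**Step 4)** *Bound the cost.*

Normalize $c^*=0$, and let $Z(\beta):=\int_Ke^{-\beta c}dx$. Take $x\in K$ and $\tau=1/\Lambda$. On $\mathbb B(\varphi_\tau x,\tau)$ we have
$$\beta c\le\beta c(x)+G(\kappa+1)\tau\le\beta c(x)+2.$$
Letting $c(x)\downarrow0$ gives $Z\ge e^{-2}\operatorname{vol}\mathbb B(0,\tau)$. The entropy of $\pi$ equals $\beta\,\mathbb E_\pi c+\log Z$, and it is at most $\log\operatorname{vol}K\le\log\operatorname{vol}\mathbb B(0,R)$. This proves (5). ∎

### C. Proof of Theorem 2

Write $f^\perp:=f-\mathbb E_uf$ and
$$\mathcal L\phi:=u\cdot\nabla\phi+\sum_{n=0}^N\lambda_n(\phi\circ F_n-\phi).$$

**Lemma 2.** For $f_0\in L^2(\hat\pi)$, $f_t=P_tf_0$ and every test function $\phi$,

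$$\frac{d}{dt}\langle f_t,\phi\rangle=\langle f_t,\mathcal L\phi\rangle, \tag{11}$$

$$\|f_t\|^2+4\gamma\int_0^t\|f_s^\perp\|^2ds\le\|f_0\|^2. \tag{12}$$

*Proof.* Equation (11) is the adjoint of the equation for $p$. For (12), density allows us to take $f_0$ in the domain of $\mathcal T$. Skew-adjointness applied to $\sqrt\pi f$ gives $2\langle f,\mathcal Tf\rangle=-\int(u\cdot\nabla U)f^2d\hat\pi$. Also,
$$2f(f\circ F_n-f)=(f\circ F_n)^2-f^2-(f\circ F_n-f)^2.$$
Using (9) and (10), we obtain
$$\frac d{dt}\|f\|^2=-\sum_{n=0}^N\int(\lambda_n\circ F_n)(f\circ F_n-f)^2d\hat\pi\le-\gamma\sum_{n=1}^N\|f\circ F_n-f\|^2 .$$
The last sum is at least $4\|f^\perp\|^2$, by expansion in the Walsh basis of $\mathcal U$. ∎

Set
$$\theta:=\max\{\gamma,\Lambda\},\qquad T:=4/\theta,\qquad \Omega:=(0,T)\times K,\qquad \mu:=(dt/T)\otimes\pi .$$
On $\Omega$, the operators $D$, $\nabla$, $\operatorname{div}$ and $\Delta$ include time as coordinate $0$. Let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. For $\Phi:\Omega\to\mathbb R^{1+N}$, put
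$$\operatorname{div}_\mu\Phi:=\operatorname{div}\Phi-\nabla U\cdot\Phi,\qquad\|\Phi\|_*^2:=\|D\Phi\|_\mu^2+\theta^2\|\Phi\|_\mu^2 .$$

The key estimate is the following lemma, proved in Appendix D.

**Lemma 3.** Suppose that $g\in L^2(\mu)$ satisfies $|\int g\operatorname{div}_\mu\Phi\,d\mu|\le A\|\Phi\|_*$ for all $\Phi\in C_c^\infty(\Omega;\mathbb R^{1+N})$. Then
$$\operatorname{Var}_\mu g\le C(\theta^2C_P+\kappa^2)A^2 .$$

**Step 1)** *Verify the hypothesis of Lemma 3.*

Let $f_0$ have mean zero. Put $g(t,x):=\mathbb E_uf_t(x,u)$, which has $\mu$-mean zero, and $a^2:=T^{-1}\int_0^T\|f_t^\perp\|^2dt$.

For a smooth compactly supported field $\Phi=(\Phi_0,\Phi')$, take $\phi:=\Phi_0+u\cdot\Phi'$. By (11),

$$\int_0^T\langle f_t,(\partial_t+\mathcal L)\phi\rangle\,dt=0. \tag{13}$$

For $n\ge1$ we have $2\lambda_nu_n=(2\gamma+\beta|\partial_nc|)u_n+\beta\partial_nc$. With the convention $u_0:=1$, it follows that $(\partial_t+\mathcal L)\phi=\operatorname{div}_\mu\Phi+E_1+E_2+E_3$, where

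$$E_1=\sum_{0\le n<k\le N}u_nu_k(\partial_n\Phi_k+\partial_k\Phi_n),$$

$$E_2=-\sum_{n=1}^N(2\gamma+\beta|\partial_nc|)u_n\Phi_n,\qquad E_3=-2\lambda_0\,u\cdot\Phi'+\sum_j\nabla_x\psi_j\cdot\Phi' .$$

Each $E_i$ has mean zero in $u$. For $E_3$, this follows from $\mathbb E_u[2(u\cdot y)_+u]=y$.

In $L^2(\mathcal U)$, orthogonality bounds $E_1$ by $\sqrt2|D\Phi|$ and $E_2$ by $(2\gamma+\beta|\nabla c|)|\Phi|$. The inequality $\mathbb E_u(u\cdot y)^4\le3|y|^4$ bounds $E_3$ by $2\sqrt3\sum_j|\nabla\psi_j|\,|\Phi|$. Since $\gamma,G\le\theta$, the three bounds total at most $\sqrt2|D\Phi|+6\theta|\Phi|$.

In (13), the $E_i$ pair only with $f^\perp$. The hypothesis of Lemma 3 therefore holds with $A=7a$.

**Step 2)** *Prove the upper bound in (6).*

Lemma 3 gives
$$\frac1T\int_0^T\|f_t\|^2dt=\|g\|_\mu^2+a^2\le Qa^2,\qquad Q:=C(\theta^2C_P+\kappa^2),$$
where we may take $Q\ge16$. The norm $\|f_t\|$ is nonincreasing, so (12) yields
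$$\|f_0\|^2\ge(1+4\gamma T/Q)\|f_T\|^2.$$
Since $4\gamma T/Q\le1$, we get $\|f_T\|\le e^{-\gamma T/Q}\|f_0\|$. Iteration gives $t_{\rm rel}\le Q/\gamma+T\le2Q/\gamma$.

**Step 3)** *Prove the lower bound in (6).*

Take $f_0=\phi(x)$, Lipschitz and of mean zero. Then $\mathcal L\phi=u\cdot\nabla\phi$ has mean zero in $u$. By (11), (12) and Cauchy–Schwarz,
$$\langle f_t,\phi\rangle\ge\|\phi\|^2-\|\nabla\phi\|\,\|\phi\|\sqrt{t/(4\gamma)} .$$
Lipschitz functions are dense in $H^1(K)$, so $\|\phi\|^2/\|\nabla\phi\|^2$ can be taken arbitrarily close to $C_P$. For $t\le\gamma C_P$, the norm of $P_t$ on mean-zero functions is therefore at least $1/2>e^{-1}$.

**Step 4)** *Deduce (7).*

Let $0<s<\tau:=1/\Lambda$, and let $e_1$ be the first coordinate vector. Each of the maps $x\mapsto\varphi_\tau(x)\pm se_1$ sends $\pi$ to a probability measure bounded by $e^2\pi$. Indeed, the flow changes the density ratio by at most $e^{\Lambda\tau}=e$, and the shift by at most $e^{Gs}\le e$.

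Under each image measure, the mean of the first coordinate is thus within $e\sqrt{C_P}$ of its mean under $\pi$. The two image means differ by $2s$, so $1/\Lambda\le e\sqrt{C_P}$. If $\gamma\ge\kappa\Lambda$, then $\theta=\gamma$ and $\kappa^2\le e^2\gamma^2C_P$. Now (7) follows from (6). ∎

### D. Proof of Lemma 3

We correct $g$ to a nearly harmonic function and then apply a Poincaré inequality weighted by the distance to the boundary. Both devices are classical in fixed dimension [18], [19]. The task is to keep the constants independent of $N$ and $U$.

Let $\omega^2$ be the Lebesgue density of $\mu$, so that $|\nabla\omega|\le\theta\omega/2$. Let $\|\cdot\|_0$ be the unweighted $L^2(\Omega)$ norm. For $V\in H_0^1(\Omega;\mathbb R^{1+N})$, integration by parts gives

$$\|DV\|_0^2=\|\operatorname{div}V\|_0^2+\tfrac12\|DV-DV^\top\|_0^2. \tag{14}$$

The functions $\omega\operatorname{div}\Phi$ and $\omega\operatorname{div}_\mu\Phi$ equal $\operatorname{div}(\omega\Phi)\mp\nabla\omega\cdot\Phi$, respectively. Applying (14) to $\omega\Phi$ shows that, for $\Phi\in H_0^1$,

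$$\max\{\|\operatorname{div}\Phi\|_\mu,\ \|\operatorname{div}_\mu\Phi\|_\mu\}\le\|D\Phi\|_\mu+\theta\|\Phi\|_\mu\le\sqrt2\,\|\Phi\|_* . \tag{15}$$

By density, the hypothesis of the lemma holds for all $\Phi\in H_0^1$.

**Step 1)** *Construct the correction.*

Let $w\in H_0^1(\Omega;\mathbb R^{1+N})$ be the weak solution of $(\theta^2-\Delta)w=\nabla g$. Testing with $\omega^2w$ gives
$$\tfrac12\|w\|_*^2\le\|w\|_*^2-\theta\|Dw\|_\mu\|w\|_\mu\le-\int g\operatorname{div}_\mu w\,d\mu\le A\|w\|_* .$$
Put $q:=\operatorname{div}w$ and $h:=g+q$. By (15), $\|q\|_\mu\le2\sqrt2A$, and

$$\Big|\int h\operatorname{div}_\mu\Phi\,d\mu\Big|\le5A\|\Phi\|_*\qquad\text{for all }\Phi\in H^1_0 . \tag{16}$$

Taking the divergence of the equation for $w$ gives $\Delta h=\theta^2q$. Hence $h\in H^2_{\rm loc}(\Omega)$.

**Step 2)** *Bound the weighted gradient of $h$.*

Let $\delta:=1/\theta$ and $\eta:=\min\{\operatorname{dist}(\cdot,\partial\Omega),\delta\}$. For $\varepsilon>0$, set
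$$\zeta:=(\eta-\varepsilon)_+,\qquad\Phi:=\zeta^2\nabla h,\qquad X:=\|\zeta\nabla h\|_\mu<\infty .$$
Then $V:=\omega\Phi=\chi\nabla h$, where $\chi=\omega\zeta^2$ satisfies $|\nabla\chi|\le\frac52\omega\zeta$. We have
$$\operatorname{div}V=\chi\theta^2q+\nabla\chi\cdot\nabla h,\qquad\tfrac12|DV-DV^\top|^2\le|\nabla\chi|^2|\nabla h|^2 .$$
The second relation holds because the Hessian of $h$ is symmetric.

Since $\theta\zeta\le1$, identity (14) gives $\|DV\|_0\le3A+5X$. Also, $\theta\|\Phi\|_\mu\le X$ and $\|D\Phi\|_\mu\le\|DV\|_0+X/2$. Thus $\|\Phi\|_*\le3A+7X$. By (16),
$$X^2=-\int h\operatorname{div}_\mu\Phi\,d\mu\le15A^2+35AX .$$
Solving for $X$ and letting $\varepsilon\downarrow0$, we obtain

$$\|\eta\nabla h\|_\mu\le36A. \tag{17}$$

**Step 3)** *Move the domain into its interior.*

Let $S_\tau$ be the flow of $W(t,x):=(2-\theta t,\,Y(x))$. On $\Omega$,
$$|W|\le3\kappa,\qquad\|DW\|_{\rm op}\le\theta,\qquad|\operatorname{div}_\mu W|\le2\theta .$$
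Let $0\le\tau\le\delta$. After flowing for time $\tau$, the time coordinate is at distance at least $2(1-e^{-\theta\tau})/\theta\ge\tau$ from $\{0,T\}$. With Definition 1, this shows that $S_\tau\Omega\subset\Omega$ and that $\eta\ge\tau$ on $S_\tau\Omega$. Moreover, $\|DS_\tau\|_{\rm op}\le e$. Liouville's formula gives, for $\xi\ge0$,

$$\int_\Omega\xi\circ S_\tau\,d\mu\le e^2\int_{S_\tau\Omega}\xi\,d\mu . \tag{18}$$

By tensorization, the Poincaré constant of $\mu$ is at most $C_P+2/\theta^2$. Since $\eta=\delta$ on $S_\delta\Omega$,

$$\operatorname{Var}_\mu(h\circ S_\delta)\le e^4(\theta^2C_P+2)\,\|\eta\nabla h\|_\mu^2 . \tag{19}$$

**Step 4)** *Compare $h$ with $h\circ S_\delta$.*

For $z\in\Omega$, define $\varrho(z):=\sup\{\tau\in[0,\delta]:z\in S_\tau\Omega\}$. The sets $S_\tau\Omega$ decrease in $\tau$, so
$$0<\varrho\le\eta,\qquad\varrho(S_\tau z)=\min\{\varrho(z)+\tau,\delta\}.$$
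In particular, $\int_0^\delta\varrho(S_\tau z)^{-3/2}d\tau\le3\varrho(z)^{-1/2}$.

The function $h$ is absolutely continuous along almost every flow line. Cauchy–Schwarz therefore gives
$$|h(z)-h(S_\delta z)|^2\le27\kappa^2\,\varrho(z)^{-1/2}\int_0^\delta\big(\varrho^{3/2}|\nabla h|^2\big)(S_\tau z)\,d\tau .$$
For $y=S_\tau z$, we have $\tau\le\varrho(y)$ and $\varrho(z)\ge\varrho(y)-\tau$. Integrating in $z$ and using (18),

$$\|h-h\circ S_\delta\|_\mu^2\le27e^2\kappa^2\int_\Omega\varrho^{3/2}|\nabla h|^2\int_0^{\varrho}\frac{d\tau}{\sqrt{\varrho-\tau}}\,d\mu\le54e^2\kappa^2\|\eta\nabla h\|_\mu^2 . \tag{20}$$

Finally, $g=h\circ S_\delta+(h-h\circ S_\delta)-q$. The lemma follows from (17), (19), (20), the bound on $q$, and $\kappa\ge1$. ∎

### E. Proofs of Corollary 1 and Theorems 3 and 4

Normalize $c^*=0$.

*Proof of Corollary 1.* The bound (8) follows from (5) and Cauchy–Schwarz.

Raising $\beta$ by $1/c_{\rm osc}$ changes $\pi$ by a factor of at most $e$. It therefore multiplies the norm of the relative density by at most $e^{1/2}$. During the following hold, this norm is nonincreasing, and a starting value $y$ falls to at most $1+y/e$. Since $e^{1/2}/e<1$, the norm stays bounded over all stages. With $\pi$ denoting the current Gibbs law,
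$$\mathbb E\,c(x(t))\le\|f_t\|\,(c_{\rm osc}\,\mathbb E_\pi c)^{1/2},$$
which tends to zero by (5). ∎

*Proof of Theorem 3.* In stage $k=0,\dots,\bar k$, use
$$\beta_k:=(3/2)^k\frac{N}{LR},\qquad\gamma_k:=\frac{2(N+\beta_kLR)}{r}.$$
Here $\bar k$ is the first index with $\beta_k\ge2N/\epsilon$. Then $\bar k+1\le CH$ and $\beta_k\le3N/\epsilon$. With the pair from Lemma 1 and $G=\beta_kL$, we have $\gamma_k=\Lambda\le4\beta_kLR/r$.

We use two classical bounds. A log-concave density on a convex set of diameter at most $R$ has $C_P\le R^2$ [20]. If its potential is $\alpha$-strongly convex, then $C_P\le1/\alpha$ [21]. Together they give $C_P\le3/(\beta_k\bar m)$. Since $\bar mR\le2L$, we also have $\kappa^2/\gamma_k\le2R^2/r\le4LR/(\bar mr)$. By (6), every stage satisfies
$$t_{\rm rel}\le t_*:=C\,\frac{LR}{\bar m\,r}.$$

Hold each stage for the time
$$t_*\,\big\lceil N+\log\big(2M(\bar k+1)LR/\epsilon\big)\big\rceil,$$
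and keep the last parameters afterwards. The total duration has the stated order, and Theorem 1 gives safety throughout.

Contracting $\mathcal F$ towards a minimizer by a factor $s\in(0,1]$ gives $Z(\beta)\ge s^NZ(s\beta)$, by convexity. Thus $\beta^NZ(\beta)$ is nondecreasing. Differentiation yields the known bound $\mathbb E_\pi c\le N/\beta$ (cf. [6]).

Let $\hat\pi_k$ be the invariant law of stage $k$. For $k\ge1$,
$$\Big\|\frac{d\hat\pi_{k-1}}{d\hat\pi_k}\Big\|_{L^2(\hat\pi_k)}^2=\frac{Z(\beta_{k-1}/2)\,Z(\beta_k)}{Z(\beta_{k-1})^2}\le2^N .$$
In stage $0$, we have $\|f_0\|^2\le\sup f_0\le Me^N$.

Suppose stage $0$ starts from the initial law and stage $k\ge1$ starts from $\hat\pi_{k-1}$. Each stage then ends within total variation $\epsilon/(2(\bar k+1)LR)$ of its invariant law. Markov evolution contracts total variation, so these errors at most add along the actual process.

From the end of the last stage onwards, the law is therefore within $\epsilon/(2LR)$ of $\hat\pi_{\bar k}$. Since $0\le c\le LR$, the expected cost is at most $N/\beta_{\bar k}+\epsilon/2\le\epsilon$. ∎

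*Proof of Theorem 4.* As $b\to\infty$, $e^{-U}$ decreases to $\mathbf 1_{\bar{\mathcal F}}$ on $K$. Since $\partial\mathcal F$ is a null set, $\pi(\mathcal F)\to1$.

The state at the $k$th check, restricted to the event $\{k^*>k\}$, has relative density $(\mathbf 1_{\mathcal F^c}P_{t_c})^kf_0$. Splitting a function into its mean and the remainder bounds the norm of $\mathbf 1_{\mathcal F^c}P_{t_c}$ by
$$\pi(\mathcal F^c)^{1/2}+e^{-2}\le2/3 .$$
This proves the tail bound. The density at the switch is $\sum_{k\ge0}\mathbf 1_{\mathcal F}P_{t_c}(\mathbf 1_{\mathcal F^c}P_{t_c})^kf_0$, and this series converges in $L^2$.

Now let $v$ be affine, and let $x_0$ have margin $\sigma$. If $U(x)\le y$, every violation at $x$ is at most $y/b$. The point $x_0+(x-x_0)/(1+y/(b\sigma))$ is then feasible. Hence $\operatorname{vol}\{U\le y\}\le e^{Ny/(b\sigma)}\operatorname{vol}\mathcal F$. For $b=4N/\sigma$,
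$$\int_Ke^{-U}dx=\int_0^\infty e^{-y}\operatorname{vol}\{U\le y\}\,dy\le\tfrac43\operatorname{vol}\mathcal F,$$
so $\pi(\mathcal F)\ge3/4$. Finally, $U$ is convex, so $C_P\le R^2$. The bound on $t_{\rm rel}$ follows from (6) and Lemma 1. ∎
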